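# A short convergence proof for a redistributed bundle-type algorithm in multiobjective nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorems for J.-T. Li's bundle-type algorithm for constrained, locally Lipschitz multiobjective problems with inexact data. We assume bounded errors, bounded convexification parameters, the original conditions on stepsizes and model updates and, if there are infinitely many serious steps, bounded iterates. Approximate stationarity follows by averaging one inequality that holds for every cut. Serious steps need one telescoping sum, and null steps need one quadratic estimate. The proof requires no bound on the number of active cuts and halves both error constants. Read literally, the published statements are false. We fix three points of interpretation and correct the conclusion at limit points whose constraint value is nonzero but within the noise level. Counterexamples show that each of these four adjustments is needed.

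**Keywords:** multiobjective nonsmooth optimization; redistributed bundle method; inexact information; approximate stationarity

**Mathematics Subject Classification:** 49J52, 65K10, 90C26, 90C29

## List of symbols

| Symbol | Meaning |
|---|---|
| $\langle x,y\rangle$, $\lvert x\rvert$ | Euclidean inner product and norm |
| $B_\rho(x)$ | closed ball with center $x$ and radius $\rho\ge0$ |
| $\operatorname{dist}(s,D)$ | distance from a point $s$ to a set $D$ |
| $\operatorname{conv}$ | convex hull |
| $\partial f$ | Clarke subdifferential of $f$ |

## 1. Introduction

Bundle methods minimize a nonsmooth function through a piecewise affine model built from past subgradients. The redistributed method of Hare and Sagastizábal [2] handles nonconvexity by modeling a local convexification of the function. Hare, Sagastizábal and Solodov [3] extended it to data with bounded errors, and Noll [4] treated such data by a different method. Constrained and multiobjective variants appear in [5,6]. Li [1] adapted [3] to constrained multiobjective problems. The main result there, Theorems 4.1 and 4.2 with the conclusions of Lemma 4.1, asserts approximate stationarity in the limit.

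The analyses closest to ours are [1,3]. They identify the limit of the aggregate subgradient by passing to the limit, term by term, in a convex combination. This requires a bounded number of terms, subsequences along which multipliers and subgradients converge, and attention to the multipliers that vanish. The bound is assumed in [1,3], while older proofs obtain it from Carathéodory's theorem [7,8]. For null steps, [1,3] show that successive directions approach each other and then study a recursion for the predicted decrease. The end of that argument is omitted in [1].

Our proof avoids these steps. We bound the distance from the slope of each cut to the limiting subdifferential by an affine function of the cut's gap at the stability center. Distance to a convex set is a convex function, so the aggregate cut obeys the same bound, and only a scalar limit remains. The same estimate disposes of inactive functions. The device is familiar from Korovkin's approximation theorem [9], although we have not seen it used for bundle methods.

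The serious-step argument is the standard one. For null steps we use the two-cut estimate that goes back to Wolfe [10] and Kiwiel [7] and underlies the rates in [11,12]. We leave its weight free, so there is no weight to optimize and no recursion to solve.

Four points in the statements of [1] must be settled first. The proof in [1] already relies on the first three, and the fourth is a correction.

1. The set $\partial H(x,x)$ means the convex hull of the subdifferentials of the active functions.
2. When there are infinitely many serious steps, limits and sums run over those steps.
3. In that case, the stationarity conclusion needs bounded trial points as well as bounded centers.
4. Activity of the constraint $c$ at a limit point $\bar x$ is decided by its computed values. This gives the inclusion stated in [1] unless $0<|c(\bar x)|\le\bar\sigma$, where $\bar\sigma$ bounds the error in function values. In that range the inclusion can fail.

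With these adjustments we prove all conclusions of the three statements. We drop the hypotheses that the number of active cuts is bounded and that the computed constraint values tend to zero.

Section 2 recalls two facts of nonsmooth analysis. Section 3 describes the algorithm. Section 4 contains the proof, numbered as in [1], followed by the counterexamples. Section 5 concludes.

## 2. Preliminaries

The problem is
$$
\min\ \{f_1(x),\dots,f_h(x)\}\quad\text{subject to}\quad c(x)\le0,
$$
where all functions are locally Lipschitz on $\mathbb R^n$. We write $f_0:=c$. Two standard facts about a locally Lipschitz function $f$ will be used.

**(P1)** [13, Propositions 2.1.2 and 2.1.5] The sets $\partial f(x)$ are nonempty, convex and compact, and they are uniformly bounded on bounded sets. Given $\bar x$ and $\varepsilon>0$, we have $\partial f(x)\subset\partial f(\bar x)+B_\varepsilon(0)$ for all $x$ near $\bar x$.

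**(P2)** [14,15] If $f$ is lower-$C^1$, $p\in\partial f(\bar x)$ and $\varepsilon>0$, then for all $y$ near $\bar x$,
$$
f(y)-f(\bar x)\ge\langle p,y-\bar x\rangle-\varepsilon|y-\bar x|.
$$

## 3. Model construction and the bundle-type algorithm

### 3.1. Improvement function and inexact information

The improvement function is
$$
H(y,x)=\max\{f_1(y)-f_1(x),\dots,f_h(y)-f_h(x),\,c(y)\}.
$$
Define the slacks $\kappa_0(u)=\max\{-u,0\}$ and $\kappa_i(u)=\max\{u,0\}$ for $1\le i\le h$. Then
$$
H(y,x)-H(x,x)=\max_{0\le i\le h}\{f_i(y)-f_i(x)-\kappa_i(c(x))\}. \tag{3.1}
$$
Put
$$
D(x,u)=\operatorname{conv}\bigcup_{i:\ \kappa_i(u)=0}\partial f_i(x),\qquad \partial H(x,x):=D(x,c(x)). \tag{3.2}
$$
The compact convex set $D(x,u)$ involves the objectives if $u<0$, the constraint if $u>0$, and all functions if $u=0$. At feasible points, (3.2) is the formula for $\partial H(x,x)$ used in [1]. For regular functions, including lower-$C^1$ functions, it equals the Clarke subdifferential of $H(\cdot,x)$ at $x$ [13, Proposition 2.3.12].

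At a trial point $x^j$ the oracle returns $f_i^j$ and $g_i^j$ with
$$
|f_i^j-f_i(x^j)|\le\bar\sigma,\qquad g_i^j\in\partial f_i(x^j)+B_{\bar\theta}(0),\qquad 0\le i\le h. \tag{3.3}
$$
The stability center $\hat x^k$ is one of the trial points, and $\hat f_i^k$ denotes the value stored there. We write $c^j=f_0^j$ and $\hat c^k=\hat f_0^k$.

### 3.2. Model and search direction

At iteration $k$, each $f_i$ has a bundle $J_i^k\subset\{1,\dots,k\}$ containing the index of the center, and a convexification parameter $\eta_i^k$. Set
$$
\begin{aligned}
a_{ij}^k&=\hat f_i^k-f_i^j-\langle g_i^j,\hat x^k-x^j\rangle+\tfrac12\eta_i^k|x^j-\hat x^k|^2,\\
s_{ij}^k&=g_i^j+\eta_i^k(x^j-\hat x^k).
\end{aligned} \tag{3.4}
$$
For a fixed $\gamma>0$, the rules [1, (3.7)–(3.10)] say that $\eta_i^k\ge\gamma$ and $a_{ij}^k\ge\frac\gamma2|x^j-\hat x^k|^2$ for $j\in J_i^k$. Hence the *gap* of the cut $(i,j)$ satisfies
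$$
\beta_{ij}^k:=\kappa_i(\hat c^k)+a_{ij}^k\ \ge\ \kappa_i(\hat c^k)+\tfrac\gamma2|x^j-\hat x^k|^2. \tag{3.5}
$$
After subtracting the constant $\max\{0,\hat c^k\}$, the model [1, (3.11)] becomes
$$
M^k(d)=\max_{0\le i\le h,\ j\in J_i^k}\{-\beta_{ij}^k+\langle s_{ij}^k,d\rangle\}. \tag{3.6}
$$

Given a stepsize $t^k>0$, the direction $d^k$ minimizes $M^k(d)+|d|^2/(2t^k)$. By optimality there are multipliers $\alpha_{ij}^k\ge0$, with sum one and supported on cuts active at $d^k$, such that
$$
d^k=-t^kG^k,\qquad\text{where}\quad (E^k,G^k)=\sum_{i,j}\alpha_{ij}^k(\beta_{ij}^k,s_{ij}^k). \tag{3.7}
$$
In particular $E^k\ge0$ and $M^k(d^k)=-E^k+\langle G^k,d^k\rangle$. The predicted decrease is
$$
\delta^k=-M^k(d^k)=E^k+t^k|G^k|^2. \tag{3.8}
$$
These are the quantities defined in [1, (3.18), (3.23), (3.25)].

### 3.3. The algorithm

**Step 0.** Choose a feasible $x^1$, $m\in(0,1)$, $\gamma>0$ and $t^1>0$. Call the oracle at $\hat x^1=x^1$, and set $J_i^1=\{1\}$ and $k=1$.

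**Step 1.** Compute $d^k$ and $\delta^k$. Stop if $\delta^k\le\mathrm{tol}$. Otherwise call the oracle at $x^{k+1}=\hat x^k+d^k$.

**Step 2 (serious step).** If $c^{k+1}\le\hat c^k-m\delta^k$, make $x^{k+1}$ the center and choose $t^{k+1}>0$.

**Step 3 (null step).** Otherwise keep the center and its stored values, and choose $0<t^{k+1}\le t^k$.

**Step 4.** Update the bundles, keeping the active elements, and update the convexification parameters. Increase $k$ and return to Step 1.

We take $\mathrm{tol}=0$ and consider infinite runs. As in [1, (3.27)], we assume that after a null step, for all $d$,
$$
M^{k+1}(d)\ge-a_{0,k+1}^{k+1}+\langle s_{0,k+1}^{k+1},d\rangle,\qquad
M^{k+1}(d)\ge-E^k+\langle G^k,d\rangle. \tag{3.9}
$$

## 4. Convergence analysis

Suppose that the trial points and the parameters $\eta_i^k$ are bounded. By (P1), (3.3) and (3.4), all $|s_{ij}^k|$, and hence all $|G^k|$, are then bounded by a constant $L$. Moreover, $\hat c^k$ is nonincreasing and bounded below. We denote its limit by $\bar c$.

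**Lemma 4.1.** *Let $\{x^k\}$ and $\{\eta_i^k\}$ be bounded, and let $E^k\to0$ along an infinite index set $K$. Then*

*(i) $\sum_{i,j}\alpha_{ij}^k|x^j-\hat x^k|\to0$ along $K$.*

*If also $\hat x^k\to\bar x$ and $G^k\to\bar G$ along $K$, then*

*(ii) $|\bar c-c(\bar x)|\le\bar\sigma$ and $\bar G\in D(\bar x,\bar c)+B_{\bar\theta}(0)$. Moreover, $D(\bar x,\bar c)\subset\partial H(\bar x,\bar x)$ unless $0<|c(\bar x)|\le\bar\sigma$.*

*If also $\bar G=0$, then*

*(iii) $0\in D(\bar x,\bar c)+B_{\bar\theta}(0)$. Thus $0\in\partial H(\bar x,\bar x)+B_{\bar\theta}(0)$ unless $0<|c(\bar x)|\le\bar\sigma$.*

*If also $f_0,\dots,f_h$ are lower-$C^1$, then, whatever the value of $c(\bar x)$,*

*(iv) for every $\varepsilon>0$ there is $\rho>0$ such that*
$$
H(y,\bar x)\ge H(\bar x,\bar x)-\bar\sigma-(\bar\theta+\varepsilon)|y-\bar x|\qquad\text{for all }y\in B_\rho(\bar x).
$$

*Proof.* (i) By the Cauchy–Schwarz inequality, (3.5) and (3.7), the sum is at most $\sqrt{2E^k/\gamma}$.

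(ii) Put $D=D(\bar x,\bar c)$ and fix $\varepsilon>0$. By (3.5), a cut with gap at most $r$ satisfies
$$
\kappa_i(\hat c^k)\le r,\qquad |x^j-\hat x^k|\le\sqrt{2r/\gamma}.
$$
Fix a sufficiently small $r>0$. For all large $k\in K$, the first bound forces $\kappa_i(\bar c)=0$, so that $\partial f_i(\bar x)\subset D$. The second gives $\eta_i^k|x^j-\hat x^k|\le\varepsilon$ and, by (P1), $\partial f_i(x^j)\subset\partial f_i(\bar x)+B_\varepsilon(0)$. The slope of such a cut therefore lies within $\bar\theta+2\varepsilon$ of $D$.

The slope of a cut with gap above $r$ lies within $C:=L+\operatorname{dist}(0,D)$ of $D$. Hence, for large $k\in K$, every cut satisfies
$$
\operatorname{dist}(s_{ij}^k,D)\le\bar\theta+2\varepsilon+\frac Cr\,\beta_{ij}^k. \tag{4.1}
$$
Since $\operatorname{dist}(\cdot,D)$ is convex, averaging with the weights $\alpha_{ij}^k$ gives
$$
\operatorname{dist}(G^k,D)\le\bar\theta+2\varepsilon+\frac Cr\,E^k.
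$$
Letting $k\to\infty$ in $K$ and then $\varepsilon\downarrow0$, we obtain $\operatorname{dist}(\bar G,D)\le\bar\theta$.

The bound $|\bar c-c(\bar x)|\le\bar\sigma$ follows from (3.3). If $|c(\bar x)|>\bar\sigma$, then $\bar c$ and $c(\bar x)$ have the same sign, so $D=\partial H(\bar x,\bar x)$. If $c(\bar x)=0$, then $D\subset D(\bar x,0)=\partial H(\bar x,\bar x)$.

(iii) This is a special case of (ii).

(iv) By (iii) there is a convex combination $p=\sum_i\lambda_ip_i$ with $|p|\le\bar\theta$, where $p_i\in\partial f_i(\bar x)$ and $\kappa_i(\bar c)=0$. For these indices, $\kappa_i(c(\bar x))\le|c(\bar x)-\bar c|\le\bar\sigma$. By (3.1) and (P2), for $y$ near $\bar x$,
$$
H(y,\bar x)-H(\bar x,\bar x)\ge\langle p_i,y-\bar x\rangle-\varepsilon|y-\bar x|-\bar\sigma.
$$
Average with the weights $\lambda_i$. □

**Theorem 4.1.** *Suppose that the set $K_s$ of serious iterations is infinite and that the centers are bounded. Then $\delta^k\to0$ and $E^k\to0$ along $K_s$.*

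*(i) If $\sum_{k\in K_s}t^k=\infty$, there are a point $\bar x$ and an infinite set $K\subset K_s$ along which $\hat x^k\to\bar x$ and $G^k\to0$.*

*(ii) If $\liminf_{k\in K_s}t^k>0$, such a set $K$ exists for every accumulation point $\bar x$ of the centers.*

*In both cases, if $\{x^k\}$ and $\{\eta_i^k\}$ are bounded, the conclusions of Lemma 4.1 hold at $\bar x$ with $\bar G=0$ (part (iv) for lower-$C^1$ functions).*

*Proof.* The values $\hat c^k$ are bounded below and change only at serious steps. Summing the descent test gives
$$
m\sum_{k\in K_s}\bigl(E^k+t^k|G^k|^2\bigr)=m\sum_{k\in K_s}\delta^k\le\hat c^1-\inf_k\hat c^k<\infty. \tag{4.2}
$$
Thus $\delta^k\to0$ and $E^k\to0$ along $K_s$. In case (i), (4.2) gives $\liminf_{k\in K_s}|G^k|=0$, and boundedness of the centers provides $K$ and $\bar x$. In case (ii), $G^k\to0$ along $K_s$. Every center is eventually left by a serious step, so every accumulation point of the centers is a limit along a subset of $K_s$. Now apply Lemma 4.1. □

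**Theorem 4.2.** *Suppose that all iterations $k\ge\bar k$ are null steps with center $\hat x$, and that $\{\eta_i^k\}$ is bounded. Then $\{x^k\}$ is bounded, $\delta^k\to0$ and $E^k\to0$. If $\liminf_k t^k>0$, then $G^k\to0$, and the conclusions of Lemma 4.1 hold at $\bar x=\hat x$ with $\bar G=0$ (part (iv) for lower-$C^1$ functions).*

*Proof.* For $k\ge\bar k$ put
$$
v^k:=-\min_d\Bigl\{M^k(d)+\frac{|d|^2}{2t^k}\Bigr\}=E^k+\frac{t^k}2|G^k|^2\ge0,
$$
and abbreviate $a=a_{0,k+1}^{k+1}$ and $s=s_{0,k+1}^{k+1}$. By (3.4) and the failure of the descent test,
$$
a-\langle s,d^k\rangle=\hat c^k-c^{k+1}-\tfrac12\eta_0^{k+1}|d^k|^2\le m\delta^k. \tag{4.3}
$$
Let $\tau\in[0,1]$. In the definition of $v^{k+1}$, replace $M^{k+1}$ by the combination of its two minorants (3.9) with weights $\tau$ and $1-\tau$, and replace $t^{k+1}$ by $t^k$. Neither change increases the minimum. Minimizing the resulting quadratic gives
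$$
\begin{aligned}
v^{k+1}&\le(1-\tau)E^k+\tau a+\tfrac12t^k|G^k+\tau(s-G^k)|^2\\
&=v^k+\tau\bigl(a-\langle s,d^k\rangle-\delta^k\bigr)+\tfrac12\tau^2t^k|s-G^k|^2\\
&\le v^k-\tau(1-m)\delta^k+\tfrac12\tau^2t^k|s-G^k|^2.
\end{aligned} \tag{4.4}
$$

Taking $\tau=0$ shows that $v^k$ is nonincreasing, so $v^k-v^{k+1}\to0$. It also gives $|d^k|^2\le2t^kv^k\le2t^{\bar k}v^{\bar k}$. Hence the trial points are bounded and $|s-G^k|\le2L$.

For any fixed $\tau\in(0,1]$, (4.4) now yields
$$
(1-m)\limsup_{k\to\infty}\delta^k\le2\tau\,t^{\bar k}L^2.
$$
Letting $\tau\downarrow0$ gives $\delta^k\to0$. The remaining claims follow from (3.8) and Lemma 4.1. □

This completes the convergence proof. The rest of the section concerns its hypotheses.

**Remark 4.1.** The trial points are bounded whenever the centers and stepsizes are. Indeed, some cut at the center has gap zero, and its slope $g$ is an oracle subgradient at $\hat x^k$. Thus $|d^k|^2/t^k\le\delta^k\le|g||d^k|$, so $|d^k|\le t^k|g|$.

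**Remark 4.2.** The descent test of [1] involves only $c$. When $\hat c^k<0$, adding the new cuts does not by itself secure the first inequality in (3.9). This assumption can be avoided by using the usual test on the improvement function (compare [16]),
$$
\max_{0\le i\le h}\{f_i^{k+1}-\hat f_i^k-\kappa_i(\hat c^k)\}\le-m\delta^k,
$$
and adding each new point to all bundles.

The proof covers this variant too. At a null step some index $i$ violates the test, and the gap and slope of its new cut serve as $(a,s)$ in (4.4), because they satisfy $a-\langle s,d^k\rangle\le m\delta^k$. A serious step lowers $\hat c^k$ by at least $m\delta^k$ while $\hat c^k>0$. Once $\hat c^k\le0$, it stays nonpositive and each serious step lowers $\hat f_1^k$ by at least $m\delta^k$. So the sum in (4.2) is again finite. In Lemma 4.1, pass to a subsequence of $K$ along which $\hat c^k$ converges, and take its limit as $\bar c$.

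The following examples correspond to the four points in the introduction. In all of them $n=1$, so two nonzero multipliers suffice, and $\bar\theta=0$. Unless stated otherwise, values are exact and $\eta_i^k=\gamma$. The bundles consist of the center, the newest point and the previously active points. Where a function is convex, a cut from a point to the right of the center lies strictly below the center cut for $d\le0$. Former centers can therefore be ignored in these examples.

**Example 4.1 (the meaning of $\partial H$).** Let $f_1(x)=x$, $f_2(x)=\min\{x,x^2/4\}$, $c(x)=x-1$, $x^1=1$ and $t^k=1$. At a center in $(0,1]$ we have $M^k(d)=\hat x^kd/2$ for $d\le0$. Hence $d^k=-\hat x^k/2$ and $\delta^k=(\hat x^k)^2/4$. Every step is serious and $\hat x^k\to0$. But $H(y,0)=y$, whose Clarke subdifferential is $\{1\}$. Without regularity, (3.2) therefore cannot be replaced by the Clarke subdifferential of the maximum.

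In the next two examples, $h=1$, $c=f_1-1$ and $x^1=1$. Since $\hat c^k\le0$, the objective cuts determine the model. After each null step, the two minorants in (3.9) are the new objective cut and the center cut, so (3.9) holds.

**Example 4.2 (null steps cannot be counted in Theorem 4.1).** Let $f_1(x)=|x|$, with $t^k=4$ for odd $k$ and $t^k=2^{-k}$ for even $k$. Inductively, the centers lie in $[2/3,1]$. An odd step has $d^k=-4$ and is null. It produces the cut $-2\hat x^k-d-\gamma(4d+8)$, which lies below $d$ on $[-1/4,0]$. The following step therefore has $d^{k+1}=-t^{k+1}$ and is serious, and that cut is discarded.

Thus $\sum_kt^k=\infty$, yet $G^k=1$ for all $k$ and $\delta^k=4$ for odd $k$. The centers converge to the nonstationary point $2/3$.

**Example 4.3 (bounded centers do not suffice).** Let $f_1(x)=x$ for $x\ge-1$. We prescribe values and slopes of $f_1$ at points $y_1<-1$ and $y_{l+1}<y_l-1$; a smooth function with these data exists. Cycle $l=1,2,\dots$ starts at a center $\hat x$, uses $r=4^{-l}$, and has three steps.

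1. Take $t=T$ so large that $y_l=\hat x-T$ obeys the spacing above and $W:=\gamma T^2/(2r)-\gamma T-1>0$. Prescribe $f_1(y_l)=\hat x+WT$ and $f_1'(y_l)=-W$. The step goes to $y_l$ and is null.
2. Take $t=1$. The model $\max\{d,\,-\gamma T^2/2-(W+\gamma T)d\}$ has its kink at $-r$. The step is $d=-r$ and is serious.
3. The linearization error of $y_l$ at the new center is $-(1+W)r\ge-\frac\gamma2(T-r)^2$, so $\eta_i^k=2\gamma$ is admissible. The cut from $y_l$ then has positive gap and is inactive for a sufficiently small $t\le r$. The step $d=-t$ is serious, and $y_l$ is discarded.

The parameters $\eta_i^k$ are bounded and the serious stepsizes have infinite sum. The centers move by at most $2\sum_l4^{-l}=2/3$ in total, so they converge to a point of $[1/3,1)$, where $\partial H=\{1\}$.

**Example 4.4 (the range $0<|c(\bar x)|\le\bar\sigma$).** Let $h=1$, $f_1(x)=-x$ and $0<\bar\sigma\le1$, and let the oracle add $\bar\sigma$ to every value.

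(a) Take $c(x)=x-\bar\sigma$, $x^1=\bar\sigma$ and $t^k=1$. Then $\hat c^k=\hat x^k$ and $M^k(d)=\max\{-\hat x^k-d,\,d\}$ for $d\le0$. Every step is serious and halves the center, so $\hat x^k\to0$.

(b) Take $c(x)=|x|-\bar\sigma$, $x^1=0$, $g_0^1=-1$ and $t^k=1+1/k$. Then $\hat c^k=0$ and $M^k(d)\ge-d$, with equality near $0$. Hence $\delta^k>0$ and $c^{k+1}=d^k>0$, so every step is null. Condition (3.9) holds because $\hat c^k=0$ and the new and active cuts are kept unchanged.

In both cases $\hat c^k\to0$, $\bar x=0$ and $c(\bar x)=-\bar\sigma$, so $\partial H(\bar x,\bar x)=\{-1\}$. The inclusion $0\in\partial H(\bar x,\bar x)+2B_{\bar\theta}(0)$ stated in [1] thus fails in both theorems, for arbitrarily small noise. The corrected inclusion holds, since $D(0,0)=[-1,1]$.

## 5. Conclusions

Under the stated boundedness, stepsize and model assumptions, convergence of the algorithm rests on the three estimates (4.1), (4.2) and (4.4). The first is preserved by convex combinations, which removes the need to count cuts or to follow individual multipliers. It also replaces the constants $2\bar\theta$ and $2\bar\sigma$ of [1] by $\bar\theta$ and $\bar\sigma$. Examples 4.1–4.4 show that none of the four adjustments to the original statements can be dropped. As in [1,3], boundedness of the convexification parameters remains a hypothesis.
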